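\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{theoremInf}[theorem]{Theorem (informal version)}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rect}{rect}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{An elementary proof of approximation properties\\
for depth-4 neural networks on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shaham, Cloninger and Coifman on
approximating a function on a $d$-dimensional manifold $\Gamma\subset\R^m$ by a
sparsely connected rectifier network of depth 4. We recover their layer sizes
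and both of their error rates. The proof uses no frame theory, dual wavelets or
multiplication subnetworks. Each chart is cut out by a box, and the uniform rate
for $C^2$ functions comes from a telescoping sum with one term per grid cell.
\end{abstract}

\section{Introduction}\label{sec:intro}
High-dimensional data often lie on a set of low dimension, and one hopes that
the size of a neural network is then governed by the smaller dimension. An early
theorem of this kind is due to Shaham, Cloninger and Coifman \cite{SCC}. It is
unusually explicit: the network has four layers whatever the accuracy, and the
width of each layer is given by a formula.

The original proof builds wavelets from rectifiers and then appeals to harmonic
analysis on spaces of homogeneous type \cite{DH}. This involves checking six
kernel conditions, invoking a discrete reproducing formula and, for the uniform
rate, establishing decay and vanishing moments of the dual wavelets. We show
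that none of these steps is needed.

\subsection{The contribution of this work}
We reprove Theorem 5.1 of \cite{SCC}, which can be summarized as follows.

\begin{theoremInf}
Every square-integrable function on a smooth compact $d$-dimensional manifold
$\Gamma\subset\R^m$ can be approximated arbitrarily well by a sparsely connected
network of depth 4. With $C_\Gamma$ charts and $N$ wavelet terms per chart, the
network has at most $c_1+c_2N$ units, where
\begin{equation}\label{eq:constants}
c_1=C_\Gamma\bigl(m+4(m-d)\bigr)+1,\qquad c_2=(8d+2)C_\Gamma .
\end{equation}
\end{theoremInf}

With the same number of units we also obtain the rates of
\cite[Corollaries 5.4 and 5.5]{SCC} for the network output $F$:
\begin{itemize}
\item $\|f-F\|_2^2=O(1/N)$ for functions with summable wavelet coefficients;
\item $\|f-F\|_\infty=O(N^{-2/d})$ for functions with bounded second derivatives.
\end{itemize}

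Everything is built from the function $\rect(1-\sum_l\rect(\ell_l))$, where the
$\ell_l$ are affine. It is a soft indicator of the polyhedron on which all
$\ell_l\le0$. Cubes give the wavelets of \cite{SCC}. Orthants give a
second-order interpolation formula. Adding the faces of a box to the list of
the $\ell_l$ confines the function to one chart, without an extra layer.

\subsection{The structure of this manuscript}
Section~\ref{sec:related} discusses earlier proofs and the origin of our tools.
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:construction}
contains the construction. Section~\ref{sec:size} counts the units and proves
the theorem and the two rates. Section~\ref{sec:conclusions} compares the
outcome with \cite{SCC}. The interpolation estimate is proved in
Appendix~\ref{app:grid}.

\subsection{Notation}
We write $\rect(x)=\max\{0,x\}$. The Euclidean norm is $|\cdot|$, balls $B(x,r)$
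are open, and $L_2(\Gamma)$ refers to surface measure. For
$S\subseteq[d]=\{1,\dots,d\}$ we put $\partial_S=\prod_{j\in S}\partial_j$. A
linear unit computes an affine function of the previous layer, and a rectifier
unit applies $\rect$ to such a function.

\section{Related work}\label{sec:related}
The closest work is \cite{SCC} itself. We keep its wavelets, its tangent-plane
charts and partition of unity, and its idea of a cutoff that is shared by all
terms of a chart and placed inside the last rectifier. We use none of its
lemmas. Hur, Lim and Lim \cite{HLL} extend the frame argument to other
activations. They point out that the double Lipschitz condition of \cite{DH} is
an obstacle when the derivative of the activation jumps, as it does for $\rect$.
That condition plays no role here.

Chui and Mhaskar \cite{CM} combine local coordinates with splines. Chen, Jiang,
Liao and Zhao \cite{CJLZ} and Schmidt-Hieber \cite{SH} treat arbitrary H\"older
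smoothness on manifolds, and Petersen and Zech \cite[Section 8.3]{PZ} give a
concise textbook proof. These three arguments use approximate multiplication,
and their depth grows with the accuracy. Nakada and Imaizumi \cite{NI} and
Nagler and Langer \cite{NL} treat sets of low Minkowski dimension by emulating
Taylor polynomials. These results cover more smoothness classes, but do not
give the four layer sizes of \cite{SCC}.

Another route to second-order accuracy is through linear finite elements. The
representation of He, Li, Xu and Zheng \cite{HLXZ} uses about $\log_2d$ hidden
layers. Jin \cite{Jin} uses two, and reproduces a finite element function away
from a thin neighborhood of the mesh skeleton; our steep polyhedral cutoff is a
device of the same kind. Recently Brunck, Hertrich, Ruess, Stade and Yehudayoff
\cite{BHRSY} proved that two hidden layers can simulate any rectifier network
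exactly, which covers the finite element hat functions. Lemma~\ref{lem:grid}
needs neither that theorem nor hat functions.

On a single cell, our interpolant is the multilinear one with the product
$\prod_j\theta_j$ replaced by the \L ukasiewicz conjunction
$\rect(1-\sum_j(1-\theta_j))$. Substitutions of this type are known in the
theory of aggregation functions \cite{KSB}. The expansion in the proof of
Lemma~\ref{lem:box} is the anchored decomposition familiar from numerical
integration. The sampling argument in Corollary~\ref{cor:sparse} is Maurey's
\cite{Pisier}, and was applied to networks by Barron \cite{Barron}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Compact manifolds in $\R^m$}\label{sec:manifolds}
Throughout, $\Gamma\subset\R^m$ is a smooth compact $d$-dimensional submanifold
without boundary. As in \cite{SCC}, we work at a scale at which $\Gamma$ is
close to a flat disc. Closeness is not quantified there, so we make it precise.

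For $z\in\Gamma$, take orthonormal coordinates centered at $z$ whose first $d$
axes are tangent to $\Gamma$, and let $\pi$ be the projection onto these axes.
Fix $R>0$ so small that, for every $z$, the map $\pi$ is a diffeomorphism from
$\Gamma\cap B(z,R)$ onto an open set containing $B(0,R/2)\subset\R^d$, and its
inverse $\gamma$ satisfies
\begin{equation}\label{eq:flat}
\sqrt{\det(D\gamma^{T}D\gamma)}\le2,\qquad
|\partial_S\gamma|\le2R^{1-|S|}\quad(\emptyset\ne S\subseteq[d]).
\end{equation}
Every sufficiently small $R$ will do. Indeed, by the implicit function theorem
and compactness there are $r,L>0$ such that, inside each ball $B(z,r)$, the
manifold coincides with a graph $\gamma(u)=(u,\nu(u))$, $|u|<r$, where
$\nu(0)=0$, $D\nu(0)=0$, and the derivatives of $\nu$ of orders $2,\dots,d+1$
have norm at most $L$. For $|u|<R\le r$ we then have $\|D\nu(u)\|\le LR$. For
small $R$ this gives all the requirements except those with $|S|\ge2$, which
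hold once $L\le2R^{1-|S|}$. The threshold for $R$ depends on $d,r,L$ and not
on $m$.

\subsection{Wavelet terms}\label{sec:wavelets}
We recall the definitions of \cite[Section 4.1]{SCC}:
\begin{align*}
t(x)&=\rect(x+3)-\rect(x+1)-\rect(x-1)+\rect(x-3),\\
\varphi(u)&=C_d\rect\Bigl(\sum_{j=1}^d t(u_j)-2(d-1)\Bigr),
\qquad \int_{\R^d}\varphi=1 .
\end{align*}
With $\varphi_k(u)=2^k\varphi(2^{k/d}u)$, the \emph{wavelet terms} are
\begin{equation}
\psi_{k,b}(u)=2^{-k/2}(\varphi_k-\varphi_{k-1})(u-b),\qquad k\in\Z,\ b\in\R^d .
\end{equation}

\begin{lemma}\label{lem:wavelets}
The wavelet terms span a dense subspace of $L_2(\R^d)$, and
$\|\psi_{k,b}\|_2^2=\|\psi_{0,0}\|_2^2<\frac14$.
\end{lemma}

\begin{proof}
If $v$ is orthogonal to all the terms then, since $\varphi$ is even,
$v*\varphi_k$ does not depend on $k$. It is bounded by
$2^{k/2}\|v\|_2\|\varphi\|_2$, so letting $k\to-\infty$ shows that it is zero.
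It tends to $v$ in $L_2$ as $k\to\infty$. Hence $v=0$.

The norms agree by a change of variables. As $\varphi\ge0$ is nonincreasing
along rays from the origin, $0\le\varphi\le2\varphi_{-1}$, and so
$|\psi_{0,0}|\le\varphi_{-1}$. Since $\int\varphi_{-1}=1$, this gives
$\|\psi_{0,0}\|_2^2\le\max\varphi_{-1}=\frac12\max\varphi$. Finally
$\max\varphi<2^{-d}$, because $\varphi$ is continuous, has integral $1$ and
equals its maximum on $[-1,1]^d$.
\end{proof}

\section{Approximating functions on manifolds using soft indicators}
\label{sec:construction}
The construction has four steps.
\begin{enumerate}
\item We write the approximants on $\R^d$ in a common form
(Section~\ref{sec:plateau}).
\item We enclose each chart in a box (Section~\ref{sec:atlas}).
\item We split $f$ among the charts (Section~\ref{sec:split}).
\item We switch each approximant off outside its box (Section~\ref{sec:extend}).
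\end{enumerate}

\subsection{Constructing local approximants from rectifier units}
\label{sec:plateau}

\begin{definition}
A \textbf{plateau sum} of length $n$ is an expression
\begin{equation}\label{eq:plateau}
g(u;s)=\sum_{l=1}^n\beta_l\rect\bigl(1-s-\rho_l(u)\bigr),
\qquad u\in\R^d,\ s\ge0,
\end{equation}
where $\beta_l\in\R$ and each $\rho_l$ is a sum of at most $2d$ rectifiers, each
applied to an affine function of one coordinate of $u$. We abbreviate
$g(u)=g(u;0)$.
\end{definition}

The variable $s$ is a switch. Since $\rho_l\ge0$,
\begin{equation}\label{eq:switch}
|g(u;s)|\le\sum_l|\beta_l|,\qquad\text{and}\qquad g(u;s)=0\ \text{ for }s\ge1 .
\end{equation}
Observe that
\begin{equation}\label{eq:phi}
\varphi(u)=2C_d\rect\Bigl(1-\sum_{j=1}^d
\Bigl[\rect\Bigl(\frac{u_j-1}{2}\Bigr)+\rect\Bigl(\frac{-u_j-1}{2}\Bigr)\Bigr]\Bigr).
\end{equation}
Indeed, the bracket equals $1-t(u_j)/2$ when $|u_j|\le3$, and both sides vanish
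if some $|u_j|>3$. Thus every combination of $N$ wavelet terms is a plateau sum
of length $2N$, taken at $s=0$.

For smooth functions we use a different plateau sum.

\begin{lemma}\label{lem:grid}
Let $v:\R^d\to\R$ be twice differentiable, with $\supp v\subset(-\delta,\delta)^d$
and $\|\nabla^2v\|_{op}\le H$. For an integer $n\ge1$ put $h=2\delta/n$ and
$E=\frac12d\,3^dHh^2$. There is a plateau sum $g$ of length $n^d$ such that
\begin{enumerate}
\item[(a)] $|g(u)-v(u)|\le E$ for all $u\in\R^d$;
\item[(b)] $|g(u;s)|\le E$ for all $u\notin\supp v$ and all $s\ge0$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:grid} gives the formula for $g$ and verifies both bounds.

\subsection{Creating an atlas of boxes}\label{sec:atlas}
Put $\delta=R/(5d)$. Following \cite{SCC}, cover $\Gamma$ by balls
$B(x_i,\delta/2)$ with $x_i\in\Gamma$, $i=1,\dots,C_\Gamma$, and take
$U_i=\Gamma\cap B(x_i,\delta)$ as chart domains. Let
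$y_i(x)=(y_{i1}(x),\dots,y_{im}(x))$ be the coordinates of
Section~\ref{sec:manifolds} at $x_i$, and let $\pi_i(x)$ consist of the first
$d$ of them. The chart map $\pi_i$ is injective on the larger set
$W_i=\Gamma\cap B(x_i,R)$.

\begin{lemma}\label{lem:box}
For each $i$ there is a box
$P_i=\{x\in\R^m:|y_{ij}(x)|\le a_{ij},\ j=1,\dots,m\}$ with
$U_i\subseteq P_i\cap\Gamma\subseteq W_i$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the inverse of $\pi_i|_{W_i}$, written in the coordinates $y_i$,
so that $\gamma(0)=0$. The fundamental theorem of calculus, applied once in each
variable, gives
\[
\gamma(u)=\sum_{\emptyset\ne S\subseteq[d]}\int_0^{u_S}\partial_S\gamma ,
\qquad u\in[-\delta,\delta]^d .
\]
Here the variables $l\in S$ run from $0$ to $u_l$ and the others are set to $0$.
Put $a_{ij}=\sum_{S\ne\emptyset}\int_{[-\delta,\delta]^S}|\partial_S\gamma_j|$.
Then $|\gamma_j|\le a_{ij}$ on $[-\delta,\delta]^d\supseteq\pi_i(U_i)$, so
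$U_i\subseteq P_i$. By the triangle inequality in $\R^m$ and \eqref{eq:flat},
\[
|(a_{i1},\dots,a_{im})|\le\sum_{S\ne\emptyset}(2\delta)^{|S|}\,2R^{1-|S|}
=2R\Bigl(\bigl(1+\tfrac{2}{5d}\bigr)^d-1\Bigr)\le2R(e^{2/5}-1)<R .
\]
Hence $P_i\subset B(x_i,R)$.
\end{proof}

\subsection{Representing a function as a sum over the charts}\label{sec:split}
Let $\{\eta_i\}$ be any smooth partition of unity on $\Gamma$ with compact
supports $K_i\subset U_i$. For $f\in L_2(\Gamma)$, define $\hat f_i\in L_2(\R^d)$
by
\begin{equation}\label{eq:fhat}
\hat f_i(\pi_i(x))=\eta_i(x)f(x)\quad(x\in W_i),
\qquad \hat f_i=0\ \text{ outside }\pi_i(W_i).
\end{equation}
These are the local functions of \cite{SCC}, and
$\supp\hat f_i\subseteq\pi_i(K_i)\subset(-\delta,\delta)^d$.

Conversely, for $v\in L_2(\R^d)$ let $T_iv$ be the function on $\Gamma$ that
equals $v\circ\pi_i$ on $P_i\cap\Gamma$ and $0$ elsewhere. Since
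$K_i\subseteq P_i\cap\Gamma\subseteq W_i$, we have $T_i\hat f_i=\eta_if$.
Together with the bound on the volume element in \eqref{eq:flat}, this gives
\begin{equation}\label{eq:T}
f=\sum_iT_i\hat f_i,\qquad \|T_iv\|_2^2\le2\|v\|_2^2 .
\end{equation}

\subsection{Extending the local approximants to $\R^m$}\label{sec:extend}
The function
\begin{equation}\label{eq:w}
w_i(x)=\sum_{j=1}^m\bigl[\rect(y_{ij}(x)-a_{ij})+\rect(-y_{ij}(x)-a_{ij})\bigr]
\end{equation}
is zero on $P_i$ and positive elsewhere. Given plateau sums $g_i$ and a number
$\lambda>0$, we define the network output to be
\begin{equation}\label{eq:F}
F_\lambda(x)=\sum_{i=1}^{C_\Gamma}g_i\bigl(\pi_i(x);\lambda w_i(x)\bigr).
\end{equation}
The $i$th summand equals $g_i(\pi_i(x))$ on $P_i$. By \eqref{eq:switch} it is
bounded uniformly in $\lambda$, and at $x\notin P_i$ it vanishes once
$\lambda\ge1/w_i(x)$. Dominated convergence gives
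\begin{equation}\label{eq:limit}
F_\lambda\longrightarrow\sum_iT_ig_i\quad\text{in }L_2(\Gamma)
\text{ as }\lambda\to\infty .
\end{equation}

\section{Specifying the size of the network}\label{sec:size}

\begin{theorem}\label{thm:main}
Let $f\in L_2(\Gamma)$, and take an atlas of size $C_\Gamma$ as in
Section~\ref{sec:atlas}. For each $i$ let $g_i$ be any linear combination of
$N_i$ wavelet terms. For every $\varepsilon>0$ there is a 4-layer network with
at most
\begin{itemize}
\item $mC_\Gamma$ linear units in the first layer,
\item $8d\sum_iN_i+4C_\Gamma(m-d)$ rectifier units in the second,
\item $2\sum_iN_i$ rectifier units in the third,
\end{itemize}
and one linear unit in the fourth, whose output $F$ satisfies
\begin{equation}\label{eq:main}
\|f-F\|_2\le\sqrt2\sum_i\|\hat f_i-g_i\|_2+\varepsilon .
\end{equation}
The $g_i$ can be chosen to make the sum in \eqref{eq:main} arbitrarily small.
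Hence networks of this form approximate $f$ to any accuracy.
\end{theorem}

\begin{proof}
By \eqref{eq:phi}, $g_i$ is a plateau sum of length $2N_i$. We read the network
off \eqref{eq:F}, omitting any chart with $N_i=0$. For chart $i$, the first
layer computes the $m$ coordinates $y_{ij}$. The second computes the $2m$
rectifiers in \eqref{eq:w} and the at most $4dN_i$ rectifiers in the functions
$\rho_l$ of \eqref{eq:plateau}. As $N_i\ge1$,
\[
4dN_i+2m\le8dN_i+4(m-d).
\]
The third layer computes the $2N_i$ functions
$\rect(1-\lambda w_i-\rho_l\circ\pi_i)$. The output unit takes their weighted
sum over all charts.

By \eqref{eq:T} and \eqref{eq:limit},
\[
\lim_{\lambda\to\infty}\|f-F_\lambda\|_2
=\Bigl\|\sum_iT_i(\hat f_i-g_i)\Bigr\|_2\le\sqrt2\sum_i\|\hat f_i-g_i\|_2 ,
\]
so \eqref{eq:main} holds for large $\lambda$. The last assertion follows from
Lemma~\ref{lem:wavelets}.
\end{proof}

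\begin{remark}\label{rem:count}
The network is sparsely connected. A second-layer unit has one input, a
third-layer unit has at most $2d+2m$, and different charts meet only at the
output. The count applies to any plateau sums of lengths at most $2N_i$. When
all $N_i=N$, the total is at most $c_1+c_2N$, with the constants
\eqref{eq:constants}.
\end{remark}

\begin{corollary}\label{cor:sparse}
Suppose that each $\hat f_i$ is a series of wavelet terms whose coefficients
have absolute sum at most $M$, where $M>0$. For every $N\ge1$ there is a 4-layer
network with at most $c_1+c_2N$ units such that
\[
\|f-F\|_2^2\le\frac{C_\Gamma M^2}{N+1}.
\]
\end{corollary}

\begin{proof}
Write $\hat f_i=\sum\alpha_{k,b}\psi_{k,b}$ and $M_i=\sum|\alpha_{k,b}|\le M$.
Let $X_i$ equal $M_i\operatorname{sign}(\alpha_{k,b})\psi_{k,b}$ with
probability $|\alpha_{k,b}|/M_i$, or $X_i=0$ if $M_i=0$. Then
$\mathbb{E}X_i=\hat f_i$, and $\mathbb{E}\|T_iX_i\|_2^2<M^2/2$ by \eqref{eq:T}
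and Lemma~\ref{lem:wavelets}. Let $g_i$ be the average of $N$ copies of $X_i$,
with all $C_\Gamma N$ draws independent. The random function $\sum_iT_ig_i$ has
mean $f$, and variances add, so
\[
\mathbb{E}\Bigl\|f-\sum_iT_ig_i\Bigr\|_2^2
<\frac{C_\Gamma M^2}{2N}\le\frac{C_\Gamma M^2}{N+1}.
\]
Fix an outcome whose squared error is at most this expectation, and take
$\lambda$ large in \eqref{eq:limit}.
\end{proof}

\begin{corollary}\label{cor:c2}
Suppose that each $\hat f_i$ is twice differentiable with
$\|\nabla^2\hat f_i\|_{op}\le H$; such an $H$ exists whenever $f\in C^2(\Gamma)$.
For every $N\ge1$ there is a 4-layer network with at most $c_1+c_2N$ units such
that
\[
\sup_\Gamma|f-F|\le8d\,3^d\,C_\Gamma H\delta^2\,N^{-2/d}.
\]
\end{corollary}

\begin{proof}
Let $g_i$ be given by Lemma~\ref{lem:grid} for $v=\hat f_i$ and
$n=\lfloor N^{1/d}\rfloor\ge\frac12N^{1/d}$. Its length is at most $N$, and
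$E\le8d\,3^dH\delta^2N^{-2/d}$. Each $w_i$ is continuous and positive on the
compact set $\Gamma\setminus W_i$, so we may fix $\lambda$ with
$\lambda w_i\ge1$ there for all $i$. We compare the $i$th summand of
\eqref{eq:F} with $\eta_i(x)f(x)$.
\begin{itemize}
\item If $x\in K_i$, then $w_i(x)=0$, and they differ by at most $E$ by (a).
\item If $x\in W_i\setminus K_i$, then $\eta_i(x)=0$, and
$\pi_i(x)\notin\supp\hat f_i$ because $\pi_i$ is injective on $W_i$. They differ
by at most $E$ by (b).
\item If $x\in\Gamma\setminus W_i$, both vanish, by \eqref{eq:switch}.
\end{itemize}
Summing over $i$ gives $|f-F_\lambda|\le C_\Gamma E$ on $\Gamma$.
\end{proof}

\begin{remark}\label{rem:coarse}
The choice $\delta=R/(5d)$ and the higher derivatives in \eqref{eq:flat} serve
only to obtain a cutoff with $2m$ rectifiers. The argument also covers any
coarser atlas of balls in which $\pi_i|_{U_i}$ is a diffeomorphism whose inverse
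has volume element at most $2$. Take $W_i=U_i$, and let $P_i$ be the convex hull
of finitely many closed cubes that cover $K_i$ and lie in $B(x_i,\delta)$. Write
$P_i$ as $\{\ell_1\le0,\dots,\ell_{q_i}\le0\}$ with $\ell_l$ affine, and put
$w_i=\sum_l\rect(\ell_l)$. Again $K_i\subseteq P_i\cap\Gamma\subseteq W_i$, so
all error bounds are unchanged. The second layer now has at most
$4d\sum_iN_i+\sum_iq_i$ units. This is within the count of
Theorem~\ref{thm:main} once $4d\sum_iN_i\ge\sum_iq_i$, a threshold independent
of $f$ and of the accuracy.

If the partition of unity is chosen with $K_i\subset B(x_i,\delta/2)$, one can
have $q_i=C_\Gamma-1$ regardless of $m$. Define $P_i$ by the affine inequalities
$|x-x_i|^2-|x-x_j|^2\le\delta^2/4$, $j\ne i$. It contains $B(x_i,\delta/2)$.
Every point of $\Gamma$ is within $\delta/2$ of some $x_j$, so
$P_i\cap\Gamma\subset B(x_i,\delta)$.
\end{remark}

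\section{Conclusions}\label{sec:conclusions}
The theorem of \cite{SCC} and its two rates all follow from the single formula
\eqref{eq:F}. The analytic input is an approximate identity, a variance
computation and Taylor's theorem. The geometric input is Lemma~\ref{lem:box},
whose constants do not involve $m$.

Two differences from \cite{SCC} should be noted. First, we neither use nor
reprove its auxiliary claims that the wavelet terms with lattice offsets form a
frame, and that truncated frame expansions are accurate to second order.
Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse} accept any wavelet terms,
so every lattice approximation yields a network with the same numbers $N_i$.
For the existence of good approximants we use arbitrary offsets in $L_2$, and
Lemma~\ref{lem:grid} in the uniform norm. Second, the bound of
\cite[Corollary 5.4]{SCC} is printed with $M$ in place of $M^2$. The square is
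necessary, as one sees by multiplying $f$ by a large constant.

As in \cite{SCC}, the statements concern the number of units. They do not bound
the weights or say how to find them by training.

\appendix

\section{Proof of Lemma \ref{lem:grid}}\label{app:grid}
\begin{proof}
Translating and dilating the variable $u$ preserves plateau sums. We may
therefore assume that $\supp v\subset(0,n)^d$ and $\|\nabla^2v\|_{op}\le Hh^2$.
Let $\Delta_jv(z)=v(z+e_j)-v(z)$, where $e_j$ is the $j$th unit vector, and let
$\Delta_S=\prod_{j\in S}\Delta_j$. Define
\begin{equation}\label{eq:interp}
g(u;s)=\sum_{z\in\Z^d}\Delta_{[d]}v(z)\,
\rect\Bigl(1-s-\sum_{j=1}^d\rect(z_j+1-u_j)\Bigr).
\end{equation}
The coefficient vanishes unless $z\in\{0,\dots,n-1\}^d$, so this is a plateau
sum of length $n^d$.

Fix $u=\bar z+\theta$ with $\bar z\in\Z^d$ and $\theta\in[0,1)^d$. The number
$\rect(z_j+1-u_j)$ is $0$ if $z_j<\bar z_j$, is $1-\theta_j$ if $z_j=\bar z_j$,
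and exceeds $1$ if $z_j>\bar z_j$. So only those $z$ with $z_j\le\bar z_j$ for
all $j$ contribute. Group them by the set $S=\{j:z_j=\bar z_j\}$. Within a group
the outer rectifier is constant, and for each $j\notin S$ the sum of the
differences $\Delta_j$ over $z_j<\bar z_j$ telescopes. Therefore
\begin{equation}\label{eq:local}
g(u;s)=\sum_{S\subseteq[d]}\omega_S\,\Delta_Sv(\bar z),\qquad
\omega_S=\rect\Bigl(1-s-\sum_{j\in S}(1-\theta_j)\Bigr)\in[0,1].
\end{equation}

Regard this sum as a linear functional $A_s(v)$ of the values of $v$ at the
corners $\bar z+\{0,1\}^d$. Its coefficients have absolute sum at most
$\sum_S2^{|S|}=3^d$. Let $p$ be the first-order Taylor polynomial of $v$ at $u$.
The corners are within $\sqrt d$ of $u$, so $|v-p|\le\frac12dHh^2$ at each of
them. Hence
\[
|g(u;s)-A_s(p)|=|A_s(v-p)|\le E .
\]
If $u\notin\supp v$, then $p=0$, which proves (b). If $s=0$, then
$\omega_\emptyset=1$ and $\omega_{\{j\}}=\theta_j$, while $\Delta_Sp=0$ for
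$|S|\ge2$. Thus
\[
A_0(p)=p(\bar z)+\sum_j\theta_j\Delta_jp(\bar z)=p(u)=v(u),
\]
which proves (a).
\end{proof}

\end{document}
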